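# Binomial Upper and Lower Bounds for Fixed-Order Stabilization of a Scalar Plant

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a strictly proper single-input single-output plant of order $n$ with rational coefficients, we ask whether a controller of order $k<n$ stabilizes it, in continuous or discrete time. We decide this, and construct a controller when one exists, in time polynomial in $\binom nk$ and the length of the input. More generally, we find a stable real monic polynomial of degree $d$ satisfying $\kappa$ rational affine constraints, or show that none exists, in time polynomial in $\binom d\kappa$ and the length of the input. Under the exponential time hypothesis, $\binom nk^{O(1)}$ cannot be replaced by $\binom nk^{o(1)}$ along any efficiently computable sequence of orders for which $k$ and $n-k$ are nondecreasing and unbounded. Unconditionally, when $\min(k,n-k)\ge80$, the largest possible number of connected components of the set of stabilizing controllers is $\binom nk^{\Theta(1)}$.

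## I. INTRODUCTION

Many design problems ask for a stable member of an affine family of monic polynomials. The classical instance is fixed-order control. Let $b/a$ be a plant of order $n$, meaning that $a$ and $b$ are coprime real polynomials, $a$ is monic of degree $n$, and $\deg b<n$. For $0\le k<n$, the controllers $y/x$ of order $k$ produce the closed-loop family

$$P_k=\{ax+by \mid x \text{ monic},\ \deg x=k,\ \deg y\le k\}. \tag{1}$$

We say that order $k$ *suffices* if $P_k$ has a stable member. Stability means either Schur stability (all roots in $|z|<1$) or Hurwitz stability (all roots in $\operatorname{Re}s<0$). Common factors of $x$ and $y$ are allowed, so sufficiency is monotone in $k$. The family has degree $n+k$ and dimension $2k+1$, and is therefore cut out by $n-k-1$ affine constraints.

Both ends of the range of orders are accessible. For fixed $k$ one can use the decision methods of Anderson, Bose and Jury [ABJ75], whose modern versions take time $n^{O(k+1)}$ times a polynomial in the input length [BPR06]. Order $n-1$ always suffices. For order $n-2$ there is one constraint, and Blondel, Gürbüzbalaban, Megretski and Overton [BGMO12], following Chen [Che79], solved the problem explicitly. They left open how to treat several constraints, and singled out the computation of the minimal stabilizing order as an old unsolved problem.

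In this paper we show that a single quantity, the binomial coefficient $\binom nk$, governs the whole range.

Theorem 1 gives an algorithm for any real family with rational data. For degree $d$ and $\kappa$ constraints, its cost is polynomial in $\binom d\kappa$ and the input length. By Corollary 2, the minimal order $k^*$ can be computed in time polynomial in $\binom n{k^*}$ and the input length. In the worst case this replaces the factor $2^{O(n\log n)}$ of the decision methods by $2^{O(n)}$.

Theorem 7 goes in the other direction, by encoding subset sum problems in scalar plants. Corollary 8 deduces that the binomial bound is optimal, up to the constant in the exponent, under the exponential time hypothesis (ETH) of [IPZ01]. The result holds along every polynomial-time computable sequence $k(n)$ with $k$ and $n-k$ nondecreasing and unbounded. The corollary also gives W[1]-hardness in each of the parameters $k$ and $n-k$, and an unconditional lower bound on the number of components of the stabilizing set. When $n-k$ is small, the encoding is built from the one-constraint solution of [BGMO12]: a single constraint forces many roots to coalesce, and lets them choose where from a prescribed list.

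For several constraints, Eaton, Grundel, Gürbüzbalaban and Overton [EGGO17] bounded the number of inactive roots of a root radius minimizer. Debus, Riener and Schabert [DRS24] showed that extreme points of stable slices have $O(\kappa)$ distinct roots, and Lemma 4 below is their argument. Together with a standard decision procedure it leads to a cost of $d^{O(\kappa)}$. Theorem 1 obtains the binomial bound, for all $\kappa$, through a weighted form of the critical point method described in [BPR06].

On the negative side, Blondel and Tsitsiklis [BT97] proved NP-hardness of static output feedback with bounded gains. The bounds were recently removed [Löf26], [ACNT26], [BS26], [Liu26], and stabilization of a general affine polynomial family is now known to be NP-hard [Löf26]. Those reductions use plants with a growing number of inputs or outputs. From [Löf26] and [ACNT26] we take the idea of placing separate subproblems at separate frequencies. The additional difficulties here are that (1) is a very special family, and that it may have very few parameters or very few constraints.

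We work in the Turing model, with rational data written in binary. The plants in our lower bound have coefficients with polynomially many bits. We make no hardness claim for plants with small integer coefficients.

Section II develops the algorithm in discrete time and Section III develops the lower bound in continuous time. A bilinear substitution carries each result to the other setting. Examples follow in Section IV and remarks in Section V. Two technical proofs are in the appendices.

## II. DISCRETE-TIME STABILITY: THE ALGORITHM

Let $\rho(p)$ be the largest modulus of a root of $p$.

*Theorem 1:* Let $P$ be a nonempty family of real monic polynomials of degree $d$, defined by $\kappa$ independent rational affine constraints with total encoding length $\sigma\ge d$. For either notion of stability, the following hold.

1. A deterministic algorithm finds a stable member of $P$ with rational coefficients, or reports that $P$ has no stable member, in time polynomial in $\binom d\kappa$ and $\sigma$.
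2. The stable members of $P$ form at most $(d+1)^3\binom d\kappa^9$ connected components.

By scaling or translating the variable, the same algorithm decides whether the infimal root radius or root abscissa lies below a given rational number.

*Corollary 2:* For a rational plant of order $n$, one can decide whether order $k$ suffices, and construct a stabilizing controller if it does, in time polynomial in $\binom nk$ and the input length. The minimal order $k^*$ can be computed in time polynomial in $\binom n{k^*}$ and the input length. For $1\le k<n$, the stabilizing controllers of order $k$ form at most $\binom nk^{O(1)}$ components.

*Proof:* The entropy bounds for binomial coefficients give

$$\binom{n+k}{2k+1}\le n\binom{2n}{2k}\le n(n+1)^2\binom nk^2,$$

so Theorem 1 yields the first and last claims. To find $k^*$, test the orders $0,\ n-2,\ 1,\ n-3,\dots$ until monotonicity determines the answer. Every order tested satisfies $\min(k,n-k)\le\min(k^*,n-k^*)+2$. ∎

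We first reduce Theorem 1 to the Schur case. The linear map

$$(T_df)(s)=(1-s)^d f\Big(\frac{1+s}{1-s}\Big) \tag{2}$$

takes the Schur stable polynomials of exact degree $d$ onto the Hurwitz stable ones. Apply $T_d^{-1}$ to the linear span of $P$ and keep the monic members of degree $d$. The result is empty or is an affine family of the same dimension as $P$. Its Schur stable part is homeomorphic, by an explicit rational map, to the Hurwitz stable part of $P$.

Put $m=d-\kappa$ and $\nu=\min(m,\kappa)$. The case $\nu=0$ is trivial, so assume $\nu\ge1$. Write the members of $P$ as $p(w;z)=p_0(z)+\sum_{i=1}^m w_ip_i(z)$, and let

$$S=\{w\in\mathbb R^m \mid \rho(p(w;\cdot))<1\}.$$

We deform the family to

$$p_{\eta,t}(w;z)=(1-t)(1+\eta)^d\,p\Big(w;\frac z{1+\eta}\Big)+t\Big(z^d+\sum_{i=1}^m w_iz^{d-i}\Big),$$

and define $S_{\eta,t}=\{w \mid \rho(p_{\eta,t}(w;\cdot))\le1\}$. If $\kappa<m$, we set $t=0$ throughout.

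A third parameter $\epsilon$ appears below. We say that a statement holds for *small parameters* if it holds when $\eta$, then $t$, then $\epsilon$ are chosen positive and sufficiently small. Since semialgebraic subsets of the line are finite unions of points and intervals, either a semialgebraic statement or its negation holds for small parameters.

For fixed $\eta$, the sets $S_{\eta,t}$ are compact and uniformly bounded as $t\to0$. Their limit points satisfy $\rho(p(w;\cdot))\le1/(1+\eta)$. Hence, for small parameters, $S_{\eta,t}$ lies in the open set $S$. It also contains one prescribed point from each of the finitely many components of $S$. Thus every component of $S$ contains a component of $S_{\eta,t}$.

A real monic polynomial with root radius at most one factors uniquely as $QR$, where $R$ is monic and Schur stable and

$$Q(z)=(z-1)^\alpha(z+1)^\beta\prod_{l\ge1}\big(z^{e_l}g_l(z+1/z)\big)^l. \tag{3}$$

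Here $g_l$ is monic of degree $e_l$, and $g=\prod_l g_l$ has only simple roots, all in $(-2,2)$. We call $\pi=(\alpha,\beta,e_1,e_2,\dots)$ the *pattern* of the polynomial, and write $e=\deg g$ and $e_0=\deg R$.

The next two lemmas limit the patterns that matter when there are few parameters and few constraints, respectively.

*Lemma 3:* Let $m\le\kappa$. For small parameters, the polynomial $p_{\eta,t}(w;\cdot)$ has $e\le m$ for every $w\in S_{\eta,t}$.

*Proof:* Fix $\eta$. Homogenize in $w$ and in $z$, obtaining binary forms $f(z,z')$ of degree $d$ indexed by $\mathbb{CP}^m\times\mathbb C$, where the last coordinate is $t$. If $2m=d$ there is nothing to prove. Otherwise, consider the condition that $f(z,z')$ and $f(z',z)$ have a common factor of degree greater than $2m$, or that $f=0$. This condition is Zariski closed. As $\mathbb{CP}^m$ is complete, the set of $t$ for which it holds somewhere is finite or is all of $\mathbb C$.

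At $t=1$ we have $f=z^{d-m}u(z,z')$, with $u\ne0$ of degree $m$. Any common factor then divides $u(z,z')u(z',z)$ and has degree at most $2m$. So the exceptional set of $t$ is finite.

The roots of a real polynomial on the unit circle are shared, with multiplicity, by its reversal. Hence $2e\le2m$. ∎

*Lemma 4:* (After [DRS24, Theorems 2.4 and 3.3].) Let $\kappa<m$. If $w$ maximizes $|w|^2$ on a component of $S_{\eta,0}$, then its pattern has $e_0\le\kappa$ and $e\le\kappa$.

*Proof:* The polynomial $QR$ depends affinely and injectively on the $e_0$ lower coefficients of $R$. If $e_0>\kappa$, some nonzero direction in these coefficients preserves all the constraints. Small steps in both senses keep $R$ stable. Then $w$ is the midpoint of a segment in $S_{\eta,0}$, contradicting the strict convexity of $|w|^2$.

If $e>\kappa$, perturb one copy of the factor $z^eg(z+1/z)$ in the same way. The roots of $g$ remain simple and in $(-2,2)$, and the same contradiction follows. ∎

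Call a pattern *admissible* if $e\le\nu$ and, in the case $\kappa<m$, also $e_0\le\nu$. To each admissible pattern we attach a vector $v$ of at most $2\nu$ unknowns, a polynomial map $w(v)$, and a system of equations. The unknowns always include the lower coefficients of the $g_l$, which define $Q$ through (3).

- If $m\le\kappa$, the remaining unknowns are the entries of $w=w(v)$. The equations state that the remainder of $p_{\eta,t}(w;\cdot)$ modulo $Q$ is zero.
- If $\kappa<m$, the remaining unknowns are the lower coefficients of $R$. We obtain $w(v)$ from $QR$ by undoing the scaling by $1+\eta$ and applying a fixed rational affine left inverse of $w\mapsto p(w;\cdot)$. The equations state that $p_{\eta,0}(w(v);\cdot)=QR$.

Let $F(v)$ be the sum of the squares of the equations.

The gain over the usual degree count comes from weights. Give the $i$-th lower coefficient of each $g_l$ weight $i$, and every other unknown weight $d$. If $z$ has weight one, then $Q$ has weighted degree $\deg Q$, so division by $Q$ never raises the weighted degree. Consequently the equations and $w(v)$ have weighted degree at most $2d$, while $F$ and $|w(v)|^2$ have weighted degree at most $4d$.

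For an unknown $v_i$ of weight $\omega_i$, put $D_i=2\lfloor 2d/\omega_i\rfloor+2$, so that $4d<\omega_iD_i\le6d$. Define

$$\Phi_\pi(v)=F(v)-\epsilon|w(v)|^2+\epsilon^2\sum_i v_i^{D_i}.$$

The unique monomial of highest weight in $\partial\Phi_\pi/\partial v_i$ is $v_i^{D_i-1}$. These derivatives therefore form a Gröbner basis, and $\Phi_\pi$ has at most $N_\pi=\prod_i(D_i-1)$ complex critical points.

We have

$$N_\pi\le 6^{2\nu}\prod_{l\ge1}\frac{d^{e_l}}{e_l!}=6^{2\nu}\,\frac{d^e}{e!}\cdot\frac{e!}{\prod_{l\ge1} e_l!}.$$

For fixed $\alpha,\beta,e$, the last factor, summed over patterns, counts sequences of $e$ positive multiplicities with sum at most $d$. There are at most $\binom de\le\binom d\nu$ such sequences. Also $d^e/e!\le d^\nu/\nu!\le3^\nu\binom d\nu$ and $2^\nu\le\binom d\nu$. Thus

$$\sum_{\pi\text{ admissible}}N_\pi\le(d+1)^3\,108^\nu\binom d\nu^2\le(d+1)^3\binom d\kappa^9. \tag{4}$$

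*Lemma 5:* For small parameters, each component of $S$ contains $w(v)$ for some admissible $\pi$ and some real critical point $v$ of $\Phi_\pi$.

*Proof:* Take a component $K$ of $S_{\eta,t}$ inside the given component of $S$, and let $\mu=\max_K|w|^2$. Among the maximizers choose one with $e_0+e$ minimal. Its pattern $\pi$ is admissible by Lemmas 3 and 4. Let $V^*$ be the set of vectors $v$ that represent maximizers with pattern $\pi$.

The set $V^*$ is bounded, and we claim that it is closed. A limit point still represents a maximizer. The pattern can change in the limit only if a root of $R$ reaches the circle, two roots of $g$ merge, or a root of $g$ reaches $\pm2$. Each event lowers $e_0+e$. In particular, a conjugate pair leaving $R$ lowers $e_0$ by two and raises $e$ by at most one. Minimality excludes all these events.

Stability of $R$ and the conditions on the roots of $g$ are open. Hence $V^*$ has a compact neighborhood $U$ in which every zero $v$ of $F$ has pattern $\pi$ and satisfies $w(v)\in K$. On these zeros $|w(v)|^2\le\mu$, with equality exactly on $V^*$.

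Let $v_\epsilon$ minimize $\Phi_\pi$ on $U$. Comparison with a point of $V^*$ gives

$$F(v_\epsilon)+\epsilon\big(\mu-|w(v_\epsilon)|^2\big)\le O(\epsilon^2).$$

Every limit point of $v_\epsilon$ as $\epsilon\to0$ therefore lies in $V^*$. For small $\epsilon$, the point $v_\epsilon$ is interior to $U$, hence critical. Moreover $w(v_\epsilon)$ is close to $K$, and so lies in the given open component. ∎

It remains to test the critical points for stability. This uses standard tools, and the proof is in Appendix A.

*Lemma 6:* For an admissible $\pi$, one can decide in time polynomial in $2^\nu$, $N_\pi$ and $\sigma$ whether, for small parameters, $\Phi_\pi$ has a real critical point with $w(v)\in S$. If it has, a rational point of $S$ can be computed within a bound of the same form.

*Proof of Theorem 1:* Apply Lemma 6 to every admissible pattern. By Lemma 5, some test succeeds if $S$ is nonempty. The bound (4) gives the running time and, with Lemma 5, the number of components. ∎

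## III. CONTINUOUS-TIME STABILITY: THE LOWER BOUND

A *list* is a nonempty finite set of integers. A *solution* for lists $\mathcal A_1,\dots,\mathcal A_r$ is a choice of one entry from each list with sum zero.

*Theorem 7:* Suppose we are given $r\ge1$ lists with at most $L$ entries each, and integers $n,k$ with

$$\min(k,n-k)\ge6r,\qquad \max(k,n-k)\ge10rL. \tag{5}$$

For either notion of stability, one can construct a rational plant of order $n$ for which order $k$ suffices if and only if the lists have a solution. The construction takes time polynomial in $n$ and the encoding length of the lists. The stabilizing controllers of order $k$ form at least as many components as there are solutions.

We derive the consequences first. See [CFK+15] for W[1]-hardness and ETH.

*Corollary 8:* The following hold for either notion of stability.

1. If $\min(k,n-k)\ge80$, some plant of order $n$ has at least $\binom nk^{1/600}$ components of stabilizing controllers of order $k$.
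2. Deciding whether order $k$ suffices is W[1]-hard with parameter $k$, and also with parameter $n-k$.
3. Assume ETH. Let $k(n)\in\{0,\dots,n-1\}$ be computable in time polynomial in $n$, with $k(n)$ and $n-k(n)$ nondecreasing. If both are unbounded, no algorithm decides whether order $k(n)$ suffices in time $\binom n{k(n)}^{o(1)}$ times a polynomial in the input length. Hence this problem is solvable in polynomial time if and only if $k(n)$ or $n-k(n)$ is bounded.

*Proof:* Suppose $j=\min(k,n-k)\ge80$. Put $r=\lfloor j/40\rfloor$, and let $L$ be the largest power of two not exceeding $2n/j$. Then (5) holds. Since $\binom nj\le(n/j)^{5j/2}$,

$$L^r\ge(n/j)^{j/80}\ge\binom nk^{1/200}. \tag{6}$$

For part 1, take $\lfloor r/2\rfloor$ copies each of $\{1,\dots,L\}$ and of its negative. These lists have at least $L^{\lfloor r/2\rfloor}\ge L^{r/3}$ solutions.

For part 2, we encode the search for a clique of size $c$ by digits, in the spirit of [ALW14]. Number the vertices, choose a base greater than twice their number, and reserve one digit for each ordered pair $(i,i')$ of distinct indices in $\{1,\dots,c\}$. For each $i$, make a list with one entry per vertex $x$, having $x$ in all the digits $(i,\cdot)$. For each $i<i'$, make a list with one entry per oriented edge $(x,x')$, having $-x$ in digit $(i,i')$ and $-x'$ in digit $(i',i)$. Solutions correspond to cliques, and there are $r=c+\binom c2$ lists. Apply Theorem 7 with $(k,n-k)$ equal to $(6r,10rL)$ or $(10rL,6r)$.

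For part 3, ETH implies that subset sum with $v$ items cannot be solved in time $2^{o(v)}$ times a polynomial. This follows from the sparsification lemma [IPZ01] and the usual reduction from 3-SAT.

Put $\ell(n)=\log_2\binom n{k(n)}$. Monotonicity gives $\ell(n)-\ell(n-1)\le\log_2n$, and unboundedness gives $\log n=o(\ell(n))$. For large $v$, the least $n$ with $\ell(n)\ge200v$ therefore satisfies $\ell(n)=O(v)$, $n=2^{o(v)}$ and $j\ge80$.

By (6), the items can be split into $r$ groups of at most $\log_2L$ items. List the subset sums of each group, and subtract the target from the first list. Theorem 7 and the supposed algorithm then solve subset sum in time $2^{o(v)}$ times a polynomial, a contradiction. The last assertion follows with Corollary 2. ∎

To prove Theorem 7 we describe a plant by its constraints. This is a form of the correspondence between stabilization and partial realization studied by Rantzer [Ran89].

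*Lemma 9:* Let $\varphi$ be a rational linear functional on polynomials of degree at most $2n-2$, such that the form $(f,g)\mapsto\varphi(fg)$ is nondegenerate on polynomials of degree less than $n$. Then one can compute in polynomial time a plant of order $n$ such that, for $0\le k<n$,

$$P_k=\{p \text{ monic},\ \deg p=n+k \mid \varphi(fp)=0 \text{ whenever } \deg f<n-k-1\}. \tag{7}$$

*Proof:* By linear algebra, choose a monic $a$ of degree $n$ and a nonzero $b$ of degree less than $n$ with $\varphi(fa)=\varphi(fb)=0$ for $\deg f\le n-2$.

Suppose $a$ and $b$ had a common root $z$. Then $a/(s-z)$ and $b/(s-z)$ would both be orthogonal to the hyperplane of polynomials vanishing at $z$. By nondegeneracy they would be proportional, although their degrees differ. So $a$ and $b$ are coprime.

The inclusion $\subseteq$ in (7) is immediate. Nondegeneracy makes the constraints independent, so both sides have dimension $2k+1$. ∎

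We use two known facts. Call a nonzero complex polynomial *weakly stable* if all its roots satisfy $\operatorname{Re}u\le0$.

**(F1)** If a complex linear functional annihilates a weakly stable polynomial of degree $M$, then it annihilates $(u-\gamma)^M$ for some $\gamma$ with $\operatorname{Re}\gamma\le0$. This follows from [BGMO12, Theorem 14], and is also a case of the Grace–Walsh–Szegő theorem [RS02].

**(F2)** Consider a first-order statement about a real number $t$, with a bounded number of real variables, whose rational polynomials have total dense encoding length $\sigma$. If it holds for all sufficiently small $t>0$, then it holds for $0<t\le2^{-\sigma^C}$, where $C$ depends only on the number of variables. This follows from quantifier elimination and Cauchy's root bound [BPR06, Chapter 14].

Our building block is a small complex problem of the form (7) whose weakly stable solutions choose an entry of a list.

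*Definition 10:* A *selector of type $(M,K)$* for a list $\mathcal A$, with tolerance $\xi$, is a linear functional $\psi$ on $\mathbb C[u]$ together with a rational $\lambda>0$. The values $\psi(u^l)$ lie in $\mathbb Q(\mathrm i)$ and vanish for $l>M+K$. With $q$ ranging over the monic weakly stable polynomials of degree $M$, we require:

- **(S1)** For each $a\in\mathcal A$, some $q$ satisfies $\psi(u^lq)=0$ for $0\le l<K$ and $\operatorname{Re}\psi(u^Kq)=a$.
- **(S2)** If $|\psi(u^lq)|\le\lambda|q(1)|$ for $0\le l<K$, then $\rho(q)\le1/\lambda$, and $\operatorname{Re}\psi(u^Kq)$ is within $\xi$ of an entry of $\mathcal A$.
- **(S3)** The functionals $f\mapsto\psi(u^lf)$, $0\le l<K$, are independent on polynomials of degree less than $M$.

For instance, $\psi(f)=f(0)$ with $\lambda=1/2$ is a selector of type $(1,1)$ for $\{0\}$. We call it *trivial*. Conjugating the values $\psi(u^l)$ turns a selector into another selector for the same list.

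The first nontrivial selector has one constraint.

*Lemma 11:* Given a list with $L$ entries, a rational $\xi\in(0,1)$ and $M\ge2L$, a selector of type $(M,1)$ can be computed in time polynomial in $M$ and the input length. For this selector, $f\mapsto\psi(f)$ and $f\mapsto\psi(uf)$ are independent on polynomials of degree less than $M$.

*Proof:* Let the entries be $a_1,\dots,a_L$, and put $\gamma_l=\mathrm il$. Let

$$H_0(u)=(u-1)^{M+1-2L}\prod_{l=1}^L(u-\gamma_l)^2,$$

and let $H_1$ be the polynomial of degree less than $2L$ with $H_1(\gamma_l)=a_l$ and $H_1'(\gamma_l)=0$.

In the closed left half-plane, $\operatorname{Re}(H_0'/H_0)<0$ away from the $\gamma_l$. So $H_0'$ has simple roots at the $\gamma_l$, and its other $M-L\ge1$ roots lie in the open right half-plane. The same is true of $H'$ for $H=\epsilon^{-1}H_0+H_1$ with $\epsilon$ small. By (F2), polynomially many bits suffice for $\epsilon$.

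Define $\psi$ by the identity $\psi((u-\gamma)^{M+1})=H(\gamma)$. Differentiation gives

$$\psi((u-\gamma)^M)=h(\gamma):=-H'(\gamma)/(M+1).$$

For $q=(u-\gamma_l)^M$ we get $\psi(q)=0$ and $\psi(uq)=H(\gamma_l)=a_l$. This proves (S1).

*Exact solutions.* We show that every weakly stable $q$ with $\deg q\le M$ and $\psi(q)=0$ is a multiple of some $(u-\gamma_l)^M$.

By the logarithmic derivative argument above, $h'$ has all its roots in the open right half-plane. By the Gauss–Lucas theorem, so do the higher derivatives of $h$. For $M'<M$, the function $\gamma\mapsto\psi((u-\gamma)^{M'})$ is a nonzero multiple of one of these derivatives. Hence (F1) shows that $\psi$ annihilates no weakly stable polynomial of degree less than $M$.

Now let $\zeta$ be a root of $q$. Applying (F1) to the cofactor $q/(u-\zeta)$, we find that

$$h_\zeta(\gamma):=\psi\big((u-\zeta)(u-\gamma)^{M-1}\big)=h(\gamma)+(\zeta-\gamma)h'(\gamma)/M$$

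has a root $\gamma$ with $\operatorname{Re}\gamma\le0$. If $h(\gamma)\ne0$, then

$$\frac1{\zeta-\gamma}=\frac1M\sum_{h(z)=0}\frac1{z-\gamma}.$$

The image of the open right half-plane under $z\mapsto1/(z-\gamma)$ is open and convex. All terms on the right lie in its closure, and at least one lies inside it. This forces $\operatorname{Re}\zeta>0$, which is impossible. So $h(\gamma)=0$, and since this root is simple, $\gamma=\zeta$.

Thus every root $\zeta$ of $q$ is a root of $h$. Moreover, $\zeta$ is the only root of $h_\zeta$ in the closed left half-plane. It is simple because $h_\zeta'(\zeta)=(1-1/M)h'(\zeta)$, and $h_\zeta$ has degree $M-1$ because $\psi(u-\zeta)\ne0$.

If $M\ge3$, repeat the argument with the functional $f\mapsto\psi((u-\zeta)f)$ and the polynomial $h_\zeta$. It shows that every root of the cofactor is a root of $h_\zeta$. If $M=2$, this conclusion is immediate. In both cases $q$ is a multiple of $(u-\zeta)^M$.

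*Approximate solutions.* Choose $\tau<1/2$, with polynomially many bits, so that $|\psi(uq)-a_l|\le\xi$ whenever all roots of the monic $q$ are within $\tau$ of $\gamma_l$. Consider first the weakly stable polynomials

$$q=(u-\zeta_1)(u-\zeta_2)(u-\gamma)^{M-2}.$$

For small $t$, the inequality $|\psi(q)|\le t|q(1)|$ implies that $\zeta_1$ and $\zeta_2$ are within $\tau$ of the same $\gamma_l$. Indeed, the polynomials $q/q(1)$ are bounded, and their limits as $t\to0$ are weakly stable exact solutions. By (F2), a $t$ with polynomially many bits will do.

Now let $q$ be any monic weakly stable polynomial of degree $M$ satisfying the inequality, and let $\zeta_1,\zeta_2$ be any two of its roots. The functional $f\mapsto\psi(f)-f(1)\psi(q)/q(1)$ annihilates $q$. By (F1), the remaining factor of $q$ can be replaced by a weakly stable $(u-\gamma)^{M-2}$ without changing $\psi(q)/q(1)$. So all roots of $q$ are within $\tau$ of one $\gamma_l$. This gives (S2) with $\lambda=\min(t,1/(L+1))$.

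Finally, $\psi(1)\ne0$, which is (S3). As $h$ has at least two distinct roots, $h'$ has a root $\gamma$ with $h(\gamma)\ne0$. Then $f=(u-\gamma)^{M-1}$ satisfies $\psi(f)=0$ and $\psi(uf)\ne0$, which proves the last claim. ∎

The second selector has one parameter. Its construction is in Appendix B.

*Lemma 12:* Given a list with $L$ entries and a rational $\xi\in(0,1)$, a selector of type $(L+3,L+2)$ can be computed in polynomial time.

We now join the selectors, using just one additional constraint to add up their choices.

*Proof of Theorem 7:* Put $d=n+k$ and $\xi=1/(8r+8)$.

*Choice of selectors.* If $k\ge n-k$, give each list a selector of type $(2L,1)$. Otherwise use Lemma 12. Call these selectors $\psi_1,\dots,\psi_r$, with types $(M_j,K_j)$.

Let $\psi_{r+1}$ be a selector for $\{0\}$ from Lemma 11, with its degree chosen so that

$$\sum_{j=1}^{r+1}(M_j-K_j)=k+1.$$

By (5), this degree is at least two. Let $\psi_{-j}$ be the conjugate of $\psi_j$. Finally add trivial selectors, at the next indices $\pm j$ and if necessary at $j=0$, until

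$$\sum_jK_j=n-k-2.$$

Again (5) makes this possible. It follows that $\sum_jM_j=d$.

*The functional.* We write $X\lesssim Y$ or $X=O(Y)$ when $|X|\le CY$, where $\log C$ is bounded by an absolute polynomial in $n$ and the encoding length of the lists. We write $X\asymp Y$ when the bound holds both ways. The constants are independent of a parameter $\eta>0$, which we take small compared with all of them. A rational $\eta$ with polynomially many bits is small enough. Put $\delta=\eta^{2d}$ and $c_j=\mathrm ij$, and define

$$\varphi(f)=\sum_j\frac{\psi_j\big(f(c_j+\delta u)\big)}{\delta^{M_j+K_j}\prod_{h\ne j}(c_j-c_h)^{M_h+K_h}}+\theta\,[s^{n-1}]f,$$

where $[s^{n-1}]f$ is the coefficient of $s^{n-1}$. By conjugate symmetry, $\varphi$ is rational when $\theta$ is. The determinant of $(\varphi(s^{i+i'}))_{0\le i,i'<n}$ has degree $n$ in $\theta$. We can therefore pick $\theta\in\{\delta,\delta/2,\dots,\delta/(n+1)\}$ so that Lemma 9 applies.

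We will show that the family (7) has a member with all roots in $\operatorname{Re}s<\delta\eta$ exactly when the lists have a solution.

A basis of the test polynomials $f$ in (7) consists of

$$W=\prod_h(s-c_h)^{K_h},\qquad W_{jl}=\Big(\frac{\delta}{s-c_j}\Big)^{K_j-l}W\quad(0\le l<K_j).$$

For a monic $p$ of degree $d$, with products taken over its roots $z$, define

$$p_j(u)=\frac{p(c_j+\delta u)}{\delta^{M_j}\prod_{h\ne j}(c_j-c_h)^{M_h}},\qquad Z=\prod_z(1+|z|),\qquad E_j=\delta^{-M_j}\prod_z\frac{\delta+|z-c_j|}{1+|z|},$$

and let $E=\max_jE_j$. Then $|p_j(u)|\lesssim E_jZ$ for $|u|\le1$, and

$$E_j\asymp\delta^{-M_j}\prod_z\min(1,\delta+|z-c_j|). \tag{8}$$

Let $N_j$ be the number of roots in $|s-c_j|<1/2$. By (8),

$$E_j\gtrsim\delta^{N_j-M_j}. \tag{9}$$

These discs are disjoint, so $\sum_j N_j\le\sum_j M_j$, and hence $E\gtrsim1$.

For $h\ne j$ and $|u|\le1$ we have $W_{jl}(c_h+\delta u)=O(\delta^{K_h+1})$. Cauchy's estimates give $|\psi_h(f)|\lesssim\max_{|u|\le1}|f(u)|$. Therefore

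$$\varphi(W_{jl}\,p)=\psi_j(u^lp_j)+O(\delta EZ),\qquad \varphi(Wp)=\sum_j\psi_j(u^{K_j}p_j)+O(\delta EZ). \tag{10}$$

In particular, suppose that

$$p(s)=\prod_j\delta^{M_j}q_j\Big(\frac{s-c_j}\delta\Big), \tag{11}$$

where each $q_j$ is monic of degree $M_j$ with coefficients $O(1)$. Then $EZ\lesssim1$ and $p_j=q_j+O(\delta)$ on $|u|\le1$, so

$$\varphi(W_{jl}\,p)=\psi_j(u^lq_j)+O(\delta),\qquad \varphi(Wp)=\sum_j\psi_j(u^{K_j}q_j)+O(\delta). \tag{12}$$

*From a solution to a polynomial.* Given a solution, use (S1) to choose a tuple $q^0=(q_j^0)$ with $q^0_{-j}=\overline{q^0_j}$. Its coefficients are $O(1)$ by (S2). On tuples with this symmetry, let $\mathcal F(q)$ collect the left sides of (12), and let $\mathcal F_0(q)$ collect the main terms on the right. Both take values in the real vector space of conjugate-symmetric data whose last entry is real.

The map $\mathcal F_0$ is affine, and $\mathcal F_0(q^0)=0$. Its linear part is onto, by (S3) and the last claim of Lemma 11 for $\psi_{r+1}$. That linear part is a rational matrix of polynomial size, so it has a right inverse $\mathcal R$ of norm $O(1)$.

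By (12), the map $y\mapsto y-\mathcal F(q^0+\mathcal Ry)$ sends a ball of radius $O(\delta)$ into itself. Brouwer's theorem gives a zero $q=q^0+O(\delta)$ of $\mathcal F$. Each root of $q_j$ is within $O(\delta^{1/M_j})=O(\eta^2)$ of a root of $q_j^0$, and so has real part less than $\eta$. Thus (11) is a real member of (7) with all roots in $\operatorname{Re}s<\delta\eta$.

*From a polynomial to a solution.* Let $p$ be any such member. We must first show that it has the form (11).

Consider an index $j$ with $E_j\gtrsim E$, and write $M=M_j$. Let $c_j+\delta\zeta_1,\dots,c_j+\delta\zeta_M$ be the $M$ roots nearest to $c_j$, and let $\Delta$ be the distance from $c_j$ to the next root. By (8),

$$1\lesssim E_j\lesssim\delta^{-M}(\delta+\Delta)^{M+1}.$$

Since $M+1\le d$, this gives $\delta/\Delta\lesssim\eta^2$. Put $q_j=\prod_i(u-\zeta_i)$. For $|u|\le1$ we then have

$$p_j(u)=C_j\,q_j(u)\big(1+O(\eta^2)\big),\qquad |C_j|\prod_i(1+|\zeta_i|)\asymp E_jZ,$$

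with $C_j$ independent of $u$. The first equations in (10) yield

$$|\psi_j(u^lq_j)|\lesssim\eta^2\prod_i(1+|\zeta_i|)\qquad(0\le l<K_j).$$

The shifted polynomial $\tilde q(u)=q_j(u+\eta)$ is weakly stable, so $|\tilde q(1)|\asymp\prod_i(1+|\zeta_i|)$. Its coefficients differ from those of $q_j$ by $O(\eta|\tilde q(1)|)$. Hence $|\psi_j(u^l\tilde q)|\lesssim\eta|\tilde q(1)|$, and (S2) applies. We conclude that

$$\rho(q_j)\lesssim1,\qquad |\operatorname{Re}\psi_j(u^{K_j}q_j)-a_j|\le\xi+O(\eta) \tag{13}$$

for an entry $a_j$ of the list of $\psi_j$.

Apply this first to an index with $E_j=E$. Then $M_j$ roots lie within $O(\delta)$ of $c_j$, so (8) gives $E\lesssim1$. By (9), $N_h\ge M_h$ for every $h$, and counting roots gives $N_h=M_h$. Using (9) again, $E_h\gtrsim1\gtrsim E$ for every $h$.

So (13) holds at every index, and $p$ has the form (11). Since $p$ is real, $q_{-j}=\overline{q_j}$. The trivial selectors contribute nothing to the last equation in (12), and $a_{r+1}=0$. That equation therefore gives

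$$|a_1+\dots+a_r|\le(r+1)\xi+O(\eta)<1.$$

The $a_j$ are integers, so they form a solution.

*Conclusion.* The $q_j$ depend continuously on $p$, so by (13) the solution is locally constant on the set of such members $p$. Every solution occurs, by the Brouwer argument. Controllers correspond to members of $P_k$ by an affine bijection, which gives the claim about components.

To move the boundary to the imaginary axis, replace $\varphi$ by $f\mapsto\varphi(f(s-\delta\eta))$. For Schur stability, compose this functional with the map $T_{2n-2}$ from (2). Both substitutions preserve nondegeneracy and respect products, so they carry the test polynomials in (7) to test polynomials. Lemma 9 supplies the plant. ∎

## IV. EXAMPLES

**Example 1.** The two-mass-spring plant $1/(s^4+2s^2)$, treated in [BGMO12], corresponds in Lemma 9 to

$$(\varphi(1),\varphi(s),\dots,\varphi(s^6))=(0,0,0,1,0,-2,0).$$

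Write the closed-loop polynomial as $s^d+a_1s^{d-1}+\dots+a_d$. For $k=2$ the only constraint is $a_3=2a_1$, which $(s+\sqrt{15}/5)^6$ satisfies. For $k=1$ the constraints are $a_2=2$ and $a_3=2a_1$. The Hurwitz determinant $a_1a_2-a_3$ then vanishes, so $k^*=2$. The two constraints are shifts of a single sequence, and the proof of Theorem 7 has to respect this structure.

**Example 2.** Here is a selector of type $(4,1)$ for $\{1,-1\}$, with the nodes of Lemma 11 moved to $\pm\mathrm i$. Take

$$H(u)=(u-1)(u^2+1)^2-\tfrac{\mathrm i}2(u^3+3u).$$

Then $H'(u)=(u^2+1)(5u^2-4u+1-\tfrac32\mathrm i)$, and both roots of the second factor have positive real part. For $q=u^4+q_1u^3+q_2u^2+q_3u+q_4$, the equation $\psi(q)=0$ reads

$$(4-6\mathrm i)+4q_1+(4-\mathrm i)q_2+4q_3+20q_4=0.$$

This family has complex dimension three, but its only weakly stable members are $(u-\mathrm i)^4$ and $(u+\mathrm i)^4$. On them $\psi(uq)$ equals $1$ and $-1$, respectively.

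**Example 3.** Corollaries 2 and 8 give the following costs, up to factors polynomial in the input length. In the last three rows, ETH rules out replacing $O$ by $o$.

| Controller order $k$ | Cost |
|---|---|
| $c$ or $n-c$, with $c$ fixed | $n^{O(1)}$ |
| $\lfloor\log_2 n\rfloor$ or $n-\lfloor\log_2 n\rfloor$ | $n^{O(\log n)}$ |
| $\lfloor\sqrt n\rfloor$ or $n-\lfloor\sqrt n\rfloor$ | $n^{O(\sqrt n)}$ |
| $\lfloor n/2\rfloor$ | $2^{O(n)}$ |

## V. CONCLUDING REMARKS

Efficient solvability extends from one affine constraint to any fixed number $\kappa$ of them. However, unless FPT = W[1], there is no algorithm whose cost is a computable function of $\kappa$ times a fixed polynomial in the input length, even for the closed-loop families of scalar plants. Theorem 1 also covers static output feedback with one input. With $d$ states and $m$ outputs, the closed-loop family is affine of dimension at most $m$.

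We have not tried to optimize the exponents, and the algorithm is not intended as a practical method. Two questions remain open here. One is whether the lower bound persists for plants with small integer coefficients. The other is whether deciding that order $k$ suffices belongs to NP, since our bound on the length of a stabilizing controller is also binomial.

## APPENDIX A
## PROOF OF LEMMA 6

We compute in $\mathbb Q(\eta,t,\epsilon)$, giving each element its sign for small parameters. Let $V\le2\nu$ be the number of unknowns. Let $\mathcal B$ be the quotient of the polynomial ring in $v$ by the derivatives of $\Phi_\pi$. It has dimension $N_\pi$, with a basis consisting of the monomials of degree less than $D_i-1$ in each $v_i$.

The product of a basis monomial and an unknown has weight at most $6dV$. By a volume comparison, the number of monomials of at most this weight is bounded by

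$$\frac{(7dV)^V}{V!\prod_i\omega_i}\le20^V\prod_i\frac d{\omega_i}\le20^VN_\pi.$$

We can therefore expand $\Phi_\pi$ and compute the normal forms of all these monomials in order of increasing weight. Each rewriting step lowers the weight, so the recursion has depth at most $6dV$. The denominators are products of powers of $\epsilon$, of $1+\eta$ and of one fixed integer. Degrees and bit lengths thus remain polynomially bounded. This gives the matrices of multiplication by the $v_i$ on $\mathcal B$.

Let $h_1(w),\dots,h_d(w)$ be the leading principal minors of the Schur–Cohn matrix of $p(w;\cdot)$, so that $S=\{w\mid h_1>0,\dots,h_d>0\}$. A division-free determinant algorithm evaluates the $h_i(w(v))$ in $\mathcal B$ in polynomial time.

By Hermite's theorem [BPR06, Chapter 4], for $h\in\mathcal B$ the signature of the form $(f,g)\mapsto\operatorname{Tr}(hfg)$ equals the sum of the signs of $h$ at the real critical points. The signature can be read from the signs of the coefficients of a characteristic polynomial.

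The sign determination algorithm of [BKR86], described in [BPR06, Chapter 10], lists all sign vectors taken by $d$ functions on a set of at most $N_\pi$ points. It needs polynomially many such sums, each for a product of the functions with exponents at most two. This decides whether some critical point has $w(v)\in S$. Only three indeterminates occur in the coefficients, so the bit complexity is polynomial in $2^\nu$, $N_\pi$ and $\sigma$.

Suppose the answer is positive. By Cauchy's root bound, we may replace $\eta$, $t$ and $\epsilon$ successively by rationals of polynomial length without changing any sign used above. At a critical point, the values of $w_i(v)$ and $h_i(w(v))$ are now eigenvalues of rational matrices of polynomial size. Hence $|w_i|\le2^T$, and every positive value of an $h_i$ is at least $2^{-T}$, with $T$ polynomially bounded.

A stable $w(v)$ is therefore the center of a ball in $S$ whose radius has polynomially many bits. Bisect the coordinates of $w$, using sign determination to retain a box that contains a stable $w(v)$. After polynomially many steps, the center of the box lies in $S$. ∎

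## APPENDIX B
## PROOF OF LEMMA 12

Let the entries be $a_1<\dots<a_L$. Put $M=L+3$, $\chi=\xi/4$ and $\Omega=1+\max_i|a_i|$, and define

$$U=\{c\in\mathbb C \mid |\operatorname{Im}c|<1,\ |\operatorname{Re}c-a_i|<3\chi \text{ for some } i\}.$$

We first construct coprime polynomials $A,B$ over $\mathbb Q(\mathrm i)$, with $A$ monic of degree $M$ and $\deg B<M$, such that:

1. for each $i$, the polynomial $A+cB$ is weakly stable for some $c$ with $\operatorname{Re}c=a_i$;
2. $B$ is not weakly stable, and $A+cB$ is not weakly stable for $c\notin U$.

Let $\mathcal D_1,\dots,\mathcal D_{L+1}$ be the open discs whose diameters are the real intervals

$$(-\Omega-1,\,a_1-\chi),\qquad (a_i+\chi,\,a_{i+1}-\chi)\ \ (1\le i<L),\qquad (a_L+\chi,\,\Omega+1).$$

Let $\mathcal D_{L+2}$ be the open exterior, including $\infty$, of the circle through $-\Omega$, $\mathrm i\chi$ and $\Omega$.

These sets and the open lower half-plane cover the complement of $U$ in the Riemann sphere. Indeed, an uncovered point $x+\mathrm iy$ has $|x|\le\Omega$ and $0\le y\le\chi$. If $x$ lies in one of the intervals $(x_-,x_+)$ above, then $(x-x_-)(x_+-x)\le\chi^2$, so $x$ is within $\chi$ of an endpoint. In every case $x$ is within $2\chi$ of some $a_i$. On the other hand, for small $y>0$ the points $a_i+\mathrm iy$ lie outside the closures of all the $\mathcal D_l$.

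Let $x_l$ be the left endpoint of the diameter of $\mathcal D_l$ for $l\le L+1$, and let $x_{L+2}=\Omega$. These numbers are distinct and nonzero. With $o_l$ the center of the circle $\partial\mathcal D_l$, put

$$\mu_l(c)=\pm\Big(\frac{o_l-x_l}{c-x_l}-\frac12\Big),$$

taking the minus sign only for $l=L+2$. This Möbius map sends $\mathcal D_l$ onto the open right half-plane. Define

$$A(u)+cB(u)=\Big(u-\mathrm ic+\mathrm i\epsilon\sum_l\frac{(c-x_l)\mu_l(c)}{u-\mathrm ix_l}\Big)\prod_l(u-\mathrm ix_l).$$

The right side is a polynomial in $u$ and is affine in $c$.

By the implicit function theorem, it has a root

$$\mathrm ix_l+\epsilon\mu_l(c)+O(\epsilon^2),$$

locally uniformly for $c\ne x_l$ on the sphere, where $c=\infty$ stands for $B$. For finite $c$, one further root tends to $\mathrm ic$ as $\epsilon\to0$. Thus a point $c\in\mathcal D_l$, or a point with $\operatorname{Im}c<0$, gives a root in the open right half-plane for small $\epsilon$, locally uniformly in $c$.

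Compactness of the complement of $U$ now gives property 2 for all small $\epsilon$. The points $a_i+\mathrm iy$ give property 1. Since $\mu_l(0)\ne\mu_l(\infty)$, the same expansions show that $A$ and $B$ are coprime. These statements involve boundedly many variables, so (F2) provides a suitable $\epsilon$ with polynomially many bits.

For $\deg f\le2M-1$, let $\psi(f)$ be the coefficient of $u^{M-1}$ in the remainder of $fB^{-1}$ modulo $A$. Then

$$\psi(u^l(A+cB))=0\quad(0\le l\le M-2),\qquad \psi(u^{M-1}(A+cB))=c.$$

With property 1, this gives (S1). The form $\psi(fg)$ is nondegenerate on polynomials of degree less than $M$, since a nonzero remainder can be raised to degree $M-1$ by a power of $u$. This gives (S3). It also shows that the solutions of the $M-1$ constraints in degree at most $M$ are exactly the linear combinations of $A$ and $B$.

For (S2), let $q$ be monic and weakly stable of degree $M$, and put $\hat q=q/q(1)$. The moduli of the coefficients of $\hat q$ sum to at most $2^M$. Estimating factor by factor gives

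$$|\hat q(u)|\ge G(u):=\Big(\frac{\operatorname{Re}u}{\operatorname{Re}u+|u-1|}\Big)^M\qquad(\operatorname{Re}u>0).$$

Fix a small $t>0$. By (S3), a $\lambda$ with polynomially many more bits than $t$ makes the hypothesis of (S2) imply

$$\hat q=\alpha A+\beta B+f,$$

where $\deg f<M$ and the moduli of the coefficients of $f$ sum to at most $t^2$. Then $\alpha A+\beta B$ has coefficients bounded by $2^M+1$, and

$$|\alpha A(u)+\beta B(u)|\ge G(u)-t^2(1+|u|)^M\qquad(\operatorname{Re}u>0).$$

The pairs $(\alpha,\beta)$ satisfying these two conditions form compact sets that decrease as $t\to0$. For a pair in their intersection, $\alpha A+\beta B$ is weakly stable, so property 2 gives $\alpha\ne0$ and $\beta/\alpha\in U$. Hence, for small $t$, every such pair has $|\alpha|\ge t$ and $\beta/\alpha\in U$. By (F2), polynomially many bits suffice for $t$.

It follows that $q=A+cB+f/\alpha$, with $c\in U$ and the coefficients of $f/\alpha$ at most $t$. For $t$ small, $\psi(u^{M-1}q)$ is within $\chi$ of $c$, so its real part is within $4\chi=\xi$ of an entry of the list. The coefficients of $q$ are at most $2^M/t$, so $\rho(q)\le1/\lambda$ after decreasing $\lambda$ if necessary. This proves (S2). ∎
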